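# Melonic universality for typical real tensor invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez Sánchez proved that the leading order in $N$ of a connected Gaussian integral of melonic invariants depends only on their degrees. We determine how far this extends beyond melons, for complex tensors of fixed rank $D\ge3$. Call a connected invariant *universal* if it can be replaced at leading order by a melon of the same degree, both divided by their means, in every Gaussian cumulant with arbitrary connected invariants. Among the connected real-valued invariants of degree $2p$, the proportion of universal ones tends, as $p\to\infty$, to
$$\mathrm e^{-1}\ \ (D=3),\qquad \mathrm e^{-3}\ \ (D=4),\qquad 1\ \ (D\ge5).$$
Almost all the others fail already in their variance, but only by a constant factor. Hence, order by order in the coupling and with an explicit scaling, almost every model of rank $D\geq5$ with one real interaction has the melonic large-$N$ limit. The extension is optimal up to an exponential factor: there are $(p!)^{(D-2)/2}\mathrm e^{O(p)}$ universal invariants, real or not, out of $(p!)^{D-2}\mathrm e^{O(p)}$ connected ones.

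## 1. Introduction

One family of graphs shows both the phenomenon studied here and its obstruction.

**Example 1.1.** Colour the edges of a cycle of odd length $p\ge3$ properly with three colours. Its connected double cover is a cycle of length $2p$, in which opposite vertices miss the same colour. Join them by an edge of that colour. The resulting Möbius ladder defines a real-valued invariant $B(T)$ of a tensor of rank three. It is not planar, let alone melonic.

Write $\hat B=B/\mathbb E[B]$. For a melon with $2p$ vertices, $N^3\operatorname{Var}\hat B\to p^2$. For the ladder with $p=3$, which is $K_{3,3}$, the limit exceeds $9$. For $p=5,7,\ldots$ it equals $p^2$, and no Gaussian cumulant distinguishes the normalised ladder from a melon at leading order (Proposition 3.9). $\diamond$

The twofold universality of [PS26a] says that large-$N$ integrals of melons forget both the graphs and the rank. Melonic observables in other models are treated in [PS26b]. Smith [Smi26] proved the formula for the limits conjectured in [PS26a], and allowed one factor of the integrand to be arbitrary.

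Some non-melonic graphs are known to behave like melons. Bonzom's maximal 2-cut property holds for planar 3-coloured graphs [Bon18] and for totally unbalanced generalised melons [Bon19]. Like the melons, these families grow only exponentially with the degree. Carrozza, Chevrier and Lionni [CCL26] prove factorisation for families that admit tree-like dominant pairings. That condition controls the power of $N$ but not its coefficient. In the other direction, Gurău, Joos and Sudakov [GJS25] showed, for the orthogonal ensemble, that most large graphs do not even factorise.

We show that the typical behaviour is melonic once the invariant is required to take real values, as a single interaction in a real action must. Theorem 4.2 gives the exact limiting proportion in every rank. The only typical obstructions are local copies of $K_{3,3}$ in rank three and of the quartic necklace in rank four. These two graphs are known to have leading Feynman graphs that are not trees [BLR17, BDR15]. Theorem 4.3 bounds the size of any further extension. Throughout, $N\to\infty$ is taken for fixed graphs, and $p\to\infty$ enters only when graphs are counted.

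### 1.1. The integrand

Fix $D\ge3$. A *$D$-coloured graph* $B$ is a bipartite multigraph with $p$ white and $p$ black vertices, each of which meets one edge of each colour $1,\dots,D$. Put $T\in(\mathbb C^N)^{\otimes D}$ at the white vertices and $\bar T$ at the black ones, and contract the $c$-th indices along the edges of colour $c$. This gives the invariant $B(T)$. Graphs are counted up to isomorphisms that preserve all edge and vertex colours.

Exchanging black and white gives the graph $\bar B$ of the complex conjugate invariant. We call $B$ *real* if $B\cong\bar B$, which means that $B(T)\in\mathbb R$ for all $N$ and $T$. The tensor itself is always complex.

A *dipole* is a pair of vertices joined by $D-1$ edges. *Melons* are the graphs obtained from the two-vertex graph by repeatedly inserting dipoles in edges. We fix one $D$-coloured melon $\mathsf u_p$ with $2p$ vertices for each $p$.

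### 1.2. Tensor integrals

Under $\mathbb E$, the entries of $T$ are independent centred complex Gaussians of variance $N^{1-D}$. A *Wick contraction* $\pi$ of $B$ matches white to black vertices by new edges, called *propagators*, and yields a Feynman graph $G=\pi(B)$. A *face* of colour $c$ is a cycle that alternates between propagators and edges of colour $c$. Let $F(G)$ be the total number of faces. For connected $B_1,\ldots,B_n$, the connected integral, or joint cumulant, is
$$\kappa(B_1,\dots,B_n)=\sum_{G}N^{F(G)-\frac{D-1}2\#V(G)}. \tag{1.1}$$
The sum runs over the Wick contractions of $B_1\,\dot\cup\cdots\dot\cup\,B_n$ that give a connected graph $G$. We put $\hat B=B/\mathbb E[B]$.

A *swap* exchanges the black ends of two propagators. In each colour, it splits a face if the two propagators lie on the same face, and merges two faces otherwise.

**Definition 1.2.** A connected graph $B$ with $2p$ vertices is *universal* if
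$$\lim_{N\to\infty}\frac{\kappa(\hat B,X_1,\dots,X_n)}{\kappa(\hat{\mathsf u}_p,X_1,\dots,X_n)}=1$$
for every list $X_1,\dots,X_n$ of connected $D$-coloured graphs. It is *weakly universal* if this ratio is bounded in $N$ for every such list.

The $X_i$ are arbitrary. In particular they may be copies of $B$ or $\bar B$.

## 2. Real graphs

**Definition 2.1.** A *fold* $H$ consists of $D$ involutions $\sigma_1,\dots,\sigma_D$ of a set of $p$ *points*. We view it as a multigraph with one edge of colour $c$ for each 2-cycle of $\sigma_c$. Fixed points give no edge. The coloured graph $B(H)$ has a white vertex $i$ and a black vertex $\bar\imath$ for each point $i$, and its edges of colour $c$ join $i$ to $\overline{\sigma_c(i)}$. Its *mirror contraction* $\pi_H$ matches each $i$ to $\bar\imath$.

The reflection $i\leftrightarrow\bar\imath$ shows that $B(H)$ is real. The faces of $\pi_H$ correspond to the cycles of the $\sigma_c$. So, if $H$ has $e(H)$ edges,
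$$F\big(\pi_H(B(H))\big)=Dp-e(H). \tag{2.1}$$
In Example 1.1 the fold is the odd cycle.

Let $I_m$ be the number of involutions of $m$ points. Induction with $I_m=I_{m-1}+(m-1)I_{m-2}$ gives the classical bounds [CHM51]
$$\sqrt m\le I_m/I_{m-1}\le\sqrt m+1,\qquad\text{hence}\qquad \sqrt{m!}\le I_m\le \mathrm e^{2\sqrt m}\sqrt{m!}. \tag{2.2}$$
A *random fold* consists of $D$ independent uniform involutions of $\{1,\dots,p\}$.

**Lemma 2.2 (Real graphs are random folds).** *The number of connected real graphs with $2p$ vertices is $(1+o(1))I_p^D/p!$. The uniform law on them is at total variation distance $o(1)$ from the law of $B(H)$ for a random fold $H$.*

*Proof.* By (2.2), the probability that $H$ is disconnected is at most
$$\sum_{1\le k\le p/2}\binom pk\Big(\frac{I_kI_{p-k}}{I_p}\Big)^D\le\sum_{1\le k\le p/2}\binom pk^{1-D/2}\mathrm e^{2D\sqrt k}\le\sum_{1\le k\le p/2}\Big(\frac kp\Big)^{k/2}\mathrm e^{2D\sqrt k}.$$
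This tends to zero by dominated convergence. Revealing $\sigma_1$ one cycle at a time shows that it has no fixed point with probability at most $(1-1/(\sqrt p+1))^{p/2}=o(1)$. A connected fold with a fixed point has connected $B(H)$. So $B(H)$ is connected with probability $1-o(1)$.

For a connected real $B$, let $\Gamma$ be the group of vertex permutations that preserve the coloured edges, with the exchange of black and white allowed. It acts freely, because $B$ is connected, and some element does exchange black and white.

A fold on $\{1,\dots,p\}$ with $B(H)\cong B$ is obtained by choosing such an element of order two and labelling the white vertices. If $\#\Gamma=2$, there are therefore exactly $p!$ such folds. In any case there are at most $p\cdot p!$.

If $\#\Gamma>2$, then $\Gamma$ has a subgroup of order $q\ge3$ that is cyclic or equal to $\mathbb Z_2^2$. The edges of $B$ induce a connected fold on its $m=2p/q$ orbits. A connected fold on $m$ points has at most $m$ automorphisms, so there are at most $I_m^D/(m-1)!$ of them up to isomorphism. We recover $B$ from this fold, the subgroup, one group element per orbit and colour, and the choice of the white side.

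Since $q^m\le4^p$ and $m\le 2p/3$, at most $p^{(D-2)p/3}\mathrm e^{O(p)}$ graphs have $\#\Gamma>2$. Even after multiplication by $p$, this is negligible compared with $I_p^D/p!\ge(p!)^{(D-2)/2}$. Both claims follow. $\square$

## 3. Universality of the leading order of real integrals

### 3.1. Tree-like contractions

Let $B$ be connected with $2p$ vertices, and let $\mathbf X$ be a possibly empty list of connected graphs. Write $\mathscr F(B,\mathbf X)$ for the set of connected Feynman graphs that contribute to $\kappa(B,\mathbf X)$. An element is *maximal* if it has the most faces in this set.

The *pieces* of $G\in\mathscr F(B,\mathbf X)$ are the components left when the coloured edges of $B$ are deleted and its vertices kept. Each piece contains equally many white and black vertices of $B$, and at least one of each. Hence there are at most $p$ pieces.

**Definition 3.1.** $G$ is *tree-like* if it has $p$ pieces. The graph $B$ has property (All) if, for every $\mathbf X$, all maximal graphs in $\mathscr F(B,\mathbf X)$ are tree-like. It has property (Some) if, for every $\mathbf X$, at least one is.

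Property (All) is Bonzom's maximal 2-cut property [Bon18, Bon19].

**Lemma 3.2.** *The tree-like graphs contribute $\mathbb E[B]\,\Theta_p(\mathbf X)$ to $\kappa(B,\mathbf X)$, where $\Theta_p(\mathbf X)>0$ depends on $B$ only through $p$. For a single graph $X$ with $2q$ vertices, $\Theta_p(X)=pq\,N^{-D}\,\mathbb E[X]$.*

*Proof.* The pieces of a tree-like $G$ pair the vertices of $B$, and so define a Wick contraction $\mu$ of $B$. A face that enters a piece at one of these two vertices leaves it at the other. Thus $F(G)$ is $F(\mu(B))$ plus the number of faces inside the pieces. The pieces, indexed by the white vertices of $B$, can be chosen independently of $\mu$. Summing over $\mu$ gives the factor $\mathbb E[B]$.

For a single $X$, one chooses its piece, a Wick contraction of $X$, and one of its $q$ propagators to open. This opens $D$ faces. $\square$

The next lemma is the dipole argument of [PS26a, Lemmas 3.1 and 3.4], carried out in the presence of $\mathbf X$. See also [PS26b, Smi26].

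**Lemma 3.3 (Dipoles).** *Inserting a dipole preserves each of the properties (All) and (Some). It raises the largest number of faces of a Wick contraction by $D-1$.*

*Proof.* Let $B^+$ arise from $B$ by inserting a dipole $\{v,w\}$, and let $G\in\mathscr F(B^+,\mathbf X)$ be maximal. We claim that some piece $K$ meets $B^+$ in exactly $\{v,w\}$.

This is clear if a propagator joins $v$ to $w$. Otherwise, swap their two propagators so that one does. At least $D-1$ faces split and at most one pair merges, so the result has more faces than $G$ and must be disconnected. One of its two components contains $B^+$. The vertices of the other, together with $v$ and $w$, form the piece $K$.

Deleting $K$ and restoring the edge of $B$ gives $G^-\in\mathscr F(B,\mathbf X^-)$ for a sublist $\mathbf X^-$. The construction can be reversed with the same $K$ and any element of $\mathscr F(B,\mathbf X^-)$. It always adds $D-1$ faces, plus those inside $K$. So $G^-$ is maximal, and may be replaced by any other maximal graph. Finally, $G$ is tree-like if and only if $G^-$ is. $\square$

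**Proposition 3.4.** *$B$ is universal if and only if it has property (All). It is weakly universal if and only if it has property (Some).*

*Proof.* All terms of (1.1) are positive. By Lemma 3.2, $\kappa(\hat B,\mathbf X)/\Theta_p(\mathbf X)$ tends to $1$ exactly when all maximal graphs are tree-like, and is bounded exactly when at least one is. The two-vertex graph trivially has property (All), so $\mathsf u_p$ has it by Lemma 3.3. Thus $\kappa(\hat{\mathsf u}_p,\mathbf X)\sim\Theta_p(\mathbf X)$. $\square$

### 3.2. Excision

The *cycle rank* $\beta$ of a multigraph is its number of edges, minus its number of vertices, plus its number of components. It does not decrease when vertices are identified. The cycle ranks of edge-disjoint subgraphs add up to at most that of the whole graph.

Let $H_c$ be the spanning subgraph of a fold $H$ formed by the edges of colour $c$. For a partition $\mathcal P$ of the points, $H/\mathcal P$ is obtained by collapsing each block to a vertex and keeping all edges, loops included. Put
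$$r(\mathcal P)=p-\#\mathcal P,\qquad \gamma(\mathcal P)=\sum_{c=1}^D\beta(H_c/\mathcal P).$$
So $r$ counts identifications, and $\gamma$ counts the independent monochromatic cycles they create.

Suppose that $B=B(H)$ is connected, and let $G\in\mathscr F(B,\mathbf X)$. Define $G^\circ$ by keeping all propagators and replacing $B$ by $p$ two-vertex melons, one on each pair $\{i,\bar\imath\}$. For melonic $B$, such a splitting is used in [Smi26, Section 3].

Let $\mathcal P$ be the partition of the points by the components of $G^\circ$. Let $\mathcal P_c$ be the finer partition by its faces of colour $c$.

**Lemma 3.5 (Excision).** *In this situation:*

1. $F(G)\le F(G^\circ)-e(H)+2\sum_c\beta(H_c/\mathcal P_c)\le F(G^\circ)-e(H)+2\gamma(\mathcal P)$.
2. *There is a tree-like $G'\in\mathscr F(B,\mathbf X)$ with $F(G')=F(G^\circ)-e(H)+D\,r(\mathcal P)$. If $\mathbf X$ is empty, then $G'=\pi_H(B)$.*

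*In particular,*
$$F(G')-F(G)\ge D\,r(\mathcal P)-2\gamma(\mathcal P). \tag{3.1}$$

*Proof.* (1) We pass from $G^\circ$ to $G$ in $e(H)$ steps. For each edge $\{i,j\}$ of colour $c$ in $H$, exchange the black ends of the colour-$c$ edges of the melons $i$ and $j$. This splits a face of colour $c$ or merges two, and affects no other colour.

Begin with the edges of a spanning forest of $H_c/\mathcal P_c$. Each of them merges two faces. Each of the remaining $\beta(H_c/\mathcal P_c)$ edges adds at most one face. Summing over $c$ gives the first inequality. The second holds because $\mathcal P_c$ refines $\mathcal P$.

(2) Every component of $G^\circ$ contains at least one of the $p$ melons. Keep one in each component. Remove each of the other $r(\mathcal P)$ melons in turn, fuse its two propagators into one, and close the melon on itself with a new propagator. The old component stays connected and keeps its number of faces, while the closed melon has $D$ faces.

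The resulting graph has $F(G^\circ)+Dr(\mathcal P)$ faces, and its $p$ melons lie in distinct components. Now restore $B$. As each $H_c$ is a matching, all $e(H)$ steps merge faces. The graph $G'$ obtained is connected and tree-like. $\square$

### 3.3. Sparse folds

A *bicoloured component* of $H$ is a component of $H_{ab}=H_a\cup H_b$ for some $a\ne b$. It is a path or a cycle. A *double edge* is a bicoloured cycle of length two. A point is a *twin* if some other point lies in all of its $\binom D2$ bicoloured components.

Let $z$ be the number of bicoloured cycles, $L$ the largest size of a bicoloured component, and $t$ the number of twins. The *support* of $\mathcal P$ is the union of its blocks of size at least two. The next proof sums over pairs of colours, a device familiar from [FRV19].

**Lemma 3.6 (Localisation).** *If $2\gamma(\mathcal P)\ge D\,r(\mathcal P)$, then the support of $\mathcal P$ has at most $2zL+t$ points.*

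*Proof.* Let $d_{ab}$ be the number of components of $H_{ab}$ minus that of $H_{ab}/\mathcal P$. Then
$$\beta(H_a/\mathcal P)+\beta(H_b/\mathcal P)\le\beta(H_{ab}/\mathcal P)=\beta(H_{ab})+r(\mathcal P)-d_{ab}.$$
Summing over $a<b$ gives
$$(D-1)\gamma(\mathcal P)\le z+\binom D2r(\mathcal P)-\sum_{a<b}d_{ab}.$$
The hypothesis forces $\sum d_{ab}\le z$. So at most $2z$ bicoloured components are merged with others, and they cover at most $2zL$ points. For any other point of the support, its whole block lies in each of its bicoloured components. Such a point is a twin. $\square$

**Definition 3.7.** A fold is *sparse* if every set of $k\le2zL+t$ points spans at most $1.1k$ edges. An *obstruction* is a triangle if $D=3$, and a double edge if $D=4$. For $D\ge5$ there are no obstructions.

**Lemma 3.8.** *Let $H$ be sparse, and without double edges if $D=3$. Then $2\gamma(\mathcal P)\le D\,r(\mathcal P)$ for every $\mathcal P$.*

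*Suppose that equality holds and that $H$ has no obstruction. If $D\ge4$, all blocks are singletons. If $D=3$, all blocks have at most two points, and each block of two points lies on monochromatic cycles of $H/\mathcal P$ of two different colours.*

*Proof.* By Lemma 3.6 we may assume that the support $U$ has at most $2zL+t$ points. A singleton block meets at most one edge of each colour, so all monochromatic cycles lie in $H[U]/\mathcal P$. Both $\gamma$ and $r$ are sums over the components of this graph.

Consider a component with $k$ points, $e$ edges and $k-r_0$ blocks. Then $r_0\ge k/2$, and its contribution to $\gamma$ is $\gamma_0\le e-(k-r_0)+1$. Hence
$$Dr_0-2\gamma_0\ \ge\ (D-2)r_0-2(1+e-k),\qquad e-k\le\lfloor k/10\rfloor. \tag{3.2}$$
The lower bound is positive if $e<k$. It is also positive if $k\ge5$, because then $1+\lfloor k/10\rfloor<k/4$. There remains the case $e=k\le4$, where it equals $(D-2)r_0-2$.

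- *Case $D\ge5$.* This is positive.
- *Case $D=4$.* It is positive unless $r_0=1$. In that case it vanishes, and the component is a double edge.
- *Case $D=3$.* There are no double edges, so $r_0\ge2$ and the bound is non-negative. Suppose that $3r_0=2\gamma_0$ and that $H$ has no triangle. Then $r_0=2$, $\gamma_0=3$, and the component is a 4-cycle divided into two blocks of two points.

  If the blocks were the diagonals, the quotient would consist of four parallel edges of at least two colours, giving $\gamma_0\le2$. So the blocks are two opposite sides, which become loops. Since $\gamma_0=3$, the other two sides have the same colour. That colour differs from the colour of each loop. $\square$

**Proposition 3.9.** *Let $H$ be a sparse fold with $B(H)$ connected, and without double edges if $D=3$. Let $B$ be $B(H)$, or a graph obtained from it by dipole insertions, and let $2p$ be the number of vertices of $B$.*

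1. *The mirror contraction of $B(H)$ is maximal, and $B$ is weakly universal.*
2. *If $H$ has no obstruction, then $B$ is universal.*
3. *If $H$ has an obstruction, then $p^2<\lim_{N}N^D\kappa(\hat B,\hat B)<\infty$, and $B$ is not universal.*

*Proof.* For (1) and (2) we may take $B=B(H)$, by Lemma 3.3 and Proposition 3.4. Let $G\in\mathscr F(B,\mathbf X)$ be maximal. By (3.1) and Lemma 3.8, the tree-like graph $G'$ is maximal too. This proves (1).

(2) Since $F(G')=F(G)$, we have $2\gamma(\mathcal P)=Dr(\mathcal P)$, and $\beta(H_c/\mathcal P_c)=\beta(H_c/\mathcal P)$ for each $c$. Each singleton block of $\mathcal P$ accounts for one piece of $G$. By Lemma 3.8, it remains to show for $D=3$ that a block $\{i,j\}$ accounts for two.

The block lies on cycles of $H_a/\mathcal P$ and $H_b/\mathcal P$ with $a\ne b$. Separating $i$ from $j$ would break these cycles and lower the cycle ranks. So $\{i,j\}$ is a block of both $\mathcal P_a$ and $\mathcal P_b$.

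Swap the propagators at $\bar\imath$ and $\bar\jmath$. Both vertices belong to the connected graph $B$, so the result $\tilde G$ lies in $\mathscr F(B,\mathbf X)$. In $G^\circ$ this swap splits the faces of colours $a$ and $b$, whence $F(\tilde G^\circ)\ge F(G^\circ)+1$.

If $\tilde G^\circ$ still had the partition $\mathcal P$, Lemma 3.5(2) applied to $\tilde G$ would give a graph with more faces than $G$. So the melons $i$ and $j$ lie in different components of $\tilde G^\circ$. This means that $\{i,\bar\jmath\}$ and $\{j,\bar\imath\}$ lie in different pieces of $G$. Hence $G$ is tree-like.

(3) Let $U$ be the set of points of an obstruction. It spans $\#U$ edges. (For $D=4$, a third parallel edge would contradict Lemma 3.8.) Take two copies of $\pi_H(B(H))$, and for each $i\in U$ swap the two propagators labelled $i$.

A cycle of $\sigma_c$ with zero or two points in $U$ still gives two faces. A cycle with exactly one point in $U$ now gives only one. The number of cycles of the last kind is $(D-2)\#U$, which equals $D$ in both ranks.

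Insert the dipoles of $B$ in both copies, each contracted with itself. By (1) and Lemma 3.3, the result has $2F_{\max}-D$ faces, where $F_{\max}$ is the largest number of faces of a Wick contraction of $B$. It is connected and not tree-like, and it contributes a term of exact order $N^{-D}$ to $\kappa(\hat B,\hat B)$. The tree-like graphs already contribute $p^2N^{-D}$, by Lemma 3.2. The limit is finite by (1). $\square$

## 4. The number of universal invariants

### 4.1. Random folds

**Lemma 4.1.** *With probability $1-o(1)$, a random fold has the following properties.*

- *(a) $L\le p^{0.6}$.*
- *(b) $z\le\log^2p$.*
- *(c) $t\le p^{0.9}$.*
- *(d) Every set of $k\le p^{0.95}$ points spans at most $1.1k$ edges.*
- *(e) No end of a double edge is fixed by any $\sigma_c$.*

*The number of obstructions converges in law to a Poisson variable, of mean $1$ if $D=3$ and of mean $3$ if $D=4$.*

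*Proof.* We reveal involutions one cycle at a time. Given the revealed cycles, the involution is uniform on the remaining $m$ points. By (2.2), the next point is fixed with probability between $1/(\sqrt m+1)$ and $1/\sqrt m$. It is matched to any specified other point with probability at most $1/(m-1)$. Put $\Lambda=p^{0.6}$.

(a) If a bicoloured component has more than $\Lambda$ points, some alternating walk visits more than $\Lambda$ distinct points without meeting a fixed point on the way. For a given start and colours, this has probability at most $\exp(-(\Lambda-1)/(\sqrt p+1))$. A union bound proves (a). Call this event $\mathcal E$.

(b) By (2.2), the expected number of cycles of length $k$ in $H_{ab}$ is at most
$$\frac{p!}{k\,(p-k)!}\Big(\frac{I_{p-k}}{I_p}\Big)^2\le\frac1k.$$
So $z$ has mean $O(\log p)$, and Markov's inequality applies.

(c) We use only the colours $1,2,3$. Let $A_{ab}(x)$ be the component of $x$ in $H_{ab}$. Call $x$ *exceptional* if $\sigma_c(x)\in A_{ab}(x)$ for some ordering $a,b,c$ of the three colours. As $\sigma_c$ is independent of $A_{ab}(x)$, the probability that $\mathcal E$ holds and $x$ is exceptional is $O(\Lambda/p)$. So, on $\mathcal E$, the expected number of points $i$ for which $i$ or $\sigma_3(i)$ is exceptional is $O(\Lambda)$.

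Fix $i$, and reveal $\sigma_1$ and $\sigma_2$. In a first stage reveal $\sigma_3$ along $A_{13}(i)$, and in a second stage along $A_{23}(i)$. Abandon the process as soon as one of the three components of $i$ exceeds $\Lambda$ points. Each stage has at most $\Lambda$ steps, and each step reaches a specified new point with probability at most $2/p$.

Let $J=A_{12}(i)\cap A_{13}(i)$, or $J=\emptyset$ if the first stage is not completed. Apart from $i$ and $\sigma_1(i)$, each point of $J$ is $x$ or $\sigma_1(x)$ for some $x\in A_{12}(i)$ reached by a step of the first stage. So $\#J$ has mean at most $2+4\Lambda^2/p$.

After the first stage, the known edges of colours $2$ and $3$ form disjoint paths and cycles, which we call *segments*. If neither $i$ nor $\sigma_3(i)$ is exceptional, the segment of $i$ is
$$\sigma_2(i),\quad i,\quad \sigma_3(i),\quad \sigma_2\sigma_3(i),$$
and it meets $J$ only in $i$. If moreover $i$ is a twin, the second stage must enter another segment that meets $J$. It can enter a segment only at one of its at most two ends. Given the first stage, this has probability at most $4\Lambda\,\#J/p$.

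Summing over $i$, the expected number of twins on $\mathcal E$ is $O(\Lambda+\Lambda^3/p)=O(p^{0.8})$. Markov's inequality gives (c).

(d) Put $e=\lfloor1.1k\rfloor+1$. For large $p$, the probability that some $k$ points span at least $e$ edges is at most
$$\binom pk\binom{D\binom k2}{e}\Big(\frac2p\Big)^{e}\le\Big(\frac{\mathrm ep}k\Big)^k\Big(\frac{\mathrm eDk}p\Big)^{1.1k}\le\big(C_D\,p^{-0.005}\big)^k.$$
The sum over $1\le k\le p^{0.95}$ is $o(1)$.

(e) The expected number of double edges with a fixed end is $O(p^2\cdot p^{-2}\cdot p^{-1/2})$.

Finally, a fixed number $e$ of prescribed coloured edges, forming a matching in each colour, is present with probability $(1+o(1))p^{-e}$. For $D=3$ there are $p(p-1)(p-2)$ possible coloured triangles, so the mean tends to $1$. For $D=4$ there are $6\binom p2$ possible coloured double edges, so the mean tends to $3$.

In the $j$-th factorial moment, tuples of disjoint obstructions contribute the $j$-th power of the mean, up to $o(1)$. The union of any other tuple has more edges than points, and these tuples contribute $o(1)$. The Poisson limit follows. $\square$

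### 4.2. The proportion among real invariants

**Theorem 4.2 (Universality of typical real invariants).** *Fix $D\ge3$, and let $B$ be uniform among the connected real $D$-coloured graphs with $2p$ vertices. Then*
$$\lim_{p\to\infty}\mathbb P(B\text{ is universal})=\begin{cases}\mathrm e^{-1},&D=3,\\ \mathrm e^{-3},&D=4,\\ 1,&D\ge5.\end{cases}$$
*Moreover, with probability $1-o(1)$ the graph $B$ is weakly universal, and it is universal if and only if $\lim_NN^D\operatorname{Var}\hat B=p^2$.*

*Proof.* By Lemma 2.2 we may take $B=B(H)$ for a random fold. We may assume that $B$ is connected and that (a)–(e) of Lemma 4.1 hold. For large $p$ we then have $2zL+t\le2p^{0.9}$, so $H$ is sparse. For $D\ge4$, the theorem follows from Proposition 3.9 and the Poisson limit.

For $D=3$ we first remove the double edges. Let $\{i,j\}$ be one, let $c$ be the third colour, and put $i'=\sigma_c(i)$ and $j'=\sigma_c(j)$. By (d) and (e), neither $i'$ nor $j'$ lies on a double edge. Delete $i$ and $j$, and join $i'$ to $j'$ by a *new* edge of colour $c$. In $B(H)$ this removes the two dipoles $\{i,\bar\jmath\}$ and $\{j,\bar\imath\}$. Doing so for all double edges gives a fold $H'$, and $B$ arises from $B(H')$ by dipole insertions.

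The bicoloured components of $H'$ are those of $H$ with the deleted points left out. So $z$, $L$ and $t$ do not increase.

Suppose that $k\le2p^{0.9}$ points of $H'$ span $e$ edges, of which $u$ are new. Restoring the corresponding double edges gives $k+2u\le4k$ points that span $e+3u$ edges of $H$. By (d),
$$e\le1.1k-0.8u.$$
Thus $H'$ is sparse, and no cycle of length two or three in $H'$ uses a new edge. In particular $H'$ has no double edge. By (d), no triangle of $H$ meets a double edge, so $H$ and $H'$ have the same triangles. Proposition 3.9 applied to $H'$ completes the proof. $\square$

### 4.3. A matching upper bound

There are $(p!)^{D-2}\mathrm e^{O(p)}$ connected graphs with $2p$ vertices. The obstruction used next, the contraction of a graph with its mirror image, is the one exploited in [GJS25].

**Theorem 4.3.** *Fix $D\geq 3$. For $p\ge2$, the number of weakly universal graphs with $2p$ vertices, real or not, is at most $p\,(2\mathrm e)^{Dp/2}I_p^D/p!$. Consequently the numbers of universal and of weakly universal graphs are both $(p!)^{(D-2)/2}\mathrm e^{O(p)}$.*

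*Proof.* If $B$ is weakly universal, Lemma 3.2 and Proposition 3.4 give $\kappa(B,\bar B)=O(N^{-D}\,\mathbb E[B]^2)$. Joining each vertex of $B$ to its copy in $\bar B$ produces $Dp$ faces. So some Wick contraction of $B$ has at least $Dp/2$ faces.

Label the pairs of this contraction by $1,\dots,p$. The edges of $B$ then define $D$ permutations with at least $Dp/2$ cycles in total. These determine $B$. Since $B$ has at most $p$ automorphisms, it gives at least $(p-1)!$ such tuples.

At $x=p/2$, the inequality of arithmetic and geometric means gives
$$\sum_{\sigma\in S_p}x^{\#\text{cycles}(\sigma)}=x(x+1)\cdots(x+p-1)\le p^p.$$
So the number of tuples is at most
$$p^{Dp}(p/2)^{-Dp/2}=(2p)^{Dp/2}\le(2\mathrm e)^{Dp/2}I_p^D.$$
This proves the upper bound. The last claim follows from it together with Theorem 4.2, Lemma 2.2 and (2.2). $\square$

## 5. Equivalence of interacting theories at large $N$

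**Theorem 5.1.** *Let $B_1,\dots,B_n$ be universal graphs, not necessarily distinct, with $2p_1,\dots,2p_n$ vertices. Put $P=\sum p_i$. Then*
$$\lim_{N\to\infty}N^{D(n-1)}\kappa(\hat B_1,\dots,\hat B_n)=\mathrm{Mel}_n(p_1,\ldots,p_n)=p_1\cdots p_n\frac{(P-1)!}{(P-n+1)!}. \tag{5.1}$$
*For every connected graph $C$ with $2q$ vertices, coefficient by coefficient in formal couplings $g_i$,*
$$\lim_{N\to\infty}\frac{\mathbb E\big[\hat C\exp(-N^D\sum_ig_i\hat B_i)\big]}{\mathbb E\big[\exp(-N^D\sum_ig_i\hat B_i)\big]}=x^q,\qquad\text{where}\quad x+\sum_ip_ig_ix^{p_i}=1,\quad x(0)=1. \tag{5.2}$$
*The right-hand sides are independent of $D$, and depend on the graphs only through their degrees.*

*Proof.* A melon has mean $N(1+o(1))$ by [PS26a, Corollary 3.8]. For melonic $B_i$, (5.1) and (5.2) are therefore [Smi26, Corollaries 1.3 and 1.4].

A coefficient of order $k$ on the left of (5.2) is a constant multiple of $N^{Dk}\kappa(\hat C,\hat B_{i_1},\dots,\hat B_{i_k})$. By Definition 1.2, we may replace the $\hat B_i$ by $\hat{\mathsf u}_{p_i}$ one at a time, both here and in (5.1). $\square$

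### 5.1. Applications

The power of $N$ that should multiply a non-melonic interaction is hard to find in general. For a typical real one it can be read off from the fold.

**Corollary 5.2.** *Let $H$ satisfy the hypotheses of Proposition 3.9, as a random fold does with probability $1-o(1)$ when $D\ge4$. Put $B=B(H)$. Then*
$$s=D-1+\beta(H)$$
*is the unique exponent for which every coefficient of positive order of the formal series $N^{-D}\log\mathbb E[\exp(-gN^sB)]$ has a finite non-zero limit.*

*Proof.* By (2.1) and Proposition 3.9(1), $\mathbb E[B]$ has exact order $N^{p-e(H)}=N^{1-\beta(H)}$. By the proof of Proposition 3.4, replacing a weakly universal graph by a melon preserves the order of a normalised cumulant. So the $n$-th cumulant of $\hat B$ has exact order $N^{-D(n-1)}$. The $n$-th coefficient therefore has exact order $N^{n(s+1-\beta(H)-D)}$. $\square$

There is also a sufficient condition that can be checked in polynomial time.

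**Corollary 5.3.** *If $H$ has no bicoloured cycle and no twin, and $B(H)$ is connected, then $B(H)$ is universal.*

*Proof.* Here $2zL+t=0$, so $H$ is sparse. A double edge is a bicoloured cycle, and for $D=3$ the points of a triangle are twins. So Proposition 3.9(2) applies. $\square$

## 6. Conclusions

### 6.1. Summary of the results

- Both aspects of melonic universality, independence of the graph and independence of the rank, hold for almost all connected real invariants of rank $D\ge5$, once these are divided by their means (Theorems 4.2 and 5.1).
- In ranks three and four the limiting proportions are $\mathrm e^{-1}$ and $\mathrm e^{-3}$. Almost all the exceptions keep the melonic powers of $N$.
- Admitting complex-valued invariants enlarges the universal class by at most an exponential factor (Theorem 4.3).

### 6.2. Physics outlook

For $D\ge5$, a real interaction of large degree chosen at random gives, with probability tending to one, the melonic equation (5.2). New large-$N$ limits with a single real interaction must then be sought among atypical graphs. These statements concern formal series. We make no claim about convergence of the integrals at fixed coupling, since a real invariant need not be bounded below.

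### 6.3. Combinatorics outlook

We have not determined the exponential factor in Theorem 4.3. It would also be natural to find the proportion of universal graphs among reflection-positive invariants, which come from bipartite folds. Proposition 3.9 covers sparse folds of this kind, but Lemma 4.1 would have to be proved for a different random model.

## References

[BDR15] V. Bonzom, T. Delepouve, V. Rivasseau. Enhancing non-melonic triangulations: a tensor model mixing melonic and planar maps. *Nucl. Phys. B* 895 (2015).

[BLR17] V. Bonzom, L. Lionni, V. Rivasseau. Colored triangulations of arbitrary dimensions are stuffed Walsh maps. *Electron. J. Combin.* 24 (2017).

[Bon18] V. Bonzom. Maximizing the number of edges in three-dimensional colored triangulations whose building blocks are balls. arXiv:1802.06419.

[Bon19] V. Bonzom. Tensor models with generalized melonic interactions. arXiv:1905.01903.

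[CCL26] S. Carrozza, J. Chevrier, L. Lionni. Large $N$ factorization of families of tensor trace-invariants. Preprint, 2026.

[CHM51] S. Chowla, I. N. Herstein, W. K. Moore. On recursions connected with symmetric groups I. *Canad. J. Math.* 3 (1951).

[FRV19] F. Ferrari, V. Rivasseau, G. Valette. A new large $N$ expansion for general matrix-tensor models. arXiv:1709.07366.

[GJS25] R. Gurău, F. Joos, B. Sudakov. The large $N$ factorization does not hold for arbitrary multi-trace observables in random tensors. *Lett. Math. Phys.* 115 (2025), 93.

[PS26a] C. I. Pérez Sánchez. Twofold universality of large-$N$ melonic random tensors. arXiv:2607.08677.

[PS26b] C. I. Pérez Sánchez. Redundant moments of non-melonic random tensor models: simplifying the tensor bootstrap. arXiv:2607.28518.

[Smi26] B. Smith. Radially reducing random tensors for non-melonic cumulants and melonic factorization. arXiv:2611.39278.
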